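# Convex Surrogate Losses Without a Margin: A Classification of the Linear Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask over which linear hypothesis classes minimizing a convex loss controls the misclassification error, in the agnostic setting and with no margin assumption. We compute the best approximation ratio for every class. The classes with any guarantee at all are, up to equivalence, the hierarchical models of bounded depth with finitely many feature values. On each of them the training error can be minimized exactly in polynomial time. This last conclusion extends to every linear class on which arbitrary convex surrogates with a continuous link have a guarantee.

## 1. Introduction

Convex surrogate losses are used because minimizing the number of classification errors is hard. Ben-David et al. (2012) measured the cost of this substitution by the *error guarantee*: the worst error of a surrogate minimizer when the best predictor has error at most $\nu$. They contrasted two extremes. Over all functions, a calibrated loss recovers the best classifier. Over half-spaces, every convex loss can have error 1 for every $\nu>0$, and they therefore turned to a margin assumption.

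Both extremes are vector spaces of functions, and many models lie between them, such as histograms, stratified models and sums of decision stumps. *Over which vector spaces of functions does a convex surrogate work without a margin?*

We answer this in terms of two parameters of the class. The *conflict size* $k$ is the size of its largest minimal sample that cannot be classified correctly. The *imbalance* $\kappa\ge k$ also accounts for the coefficients of the linear relation behind such a sample.

| Surrogates allowed | Best ratio | The ratio is finite for | Time to minimize the error exactly on $n$ examples |
|---|---|---|---|
| Convex losses $\phi(yh(x))$ | $\kappa$ | Hierarchical models of finite depth with finitely many feature values, up to equivalence | $2^{O(\kappa^2\log\kappa)}\cdot\mathrm{poly}$ |
| Any convex objective with a continuous link | $k$ | Hierarchical models of finite depth | $n^{O(k^3)}\cdot\mathrm{poly}$ |

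The dimension of the class may be infinite. The last column shows that, among linear classes, a convex surrogate has a margin-free guarantee only where the problem it replaces is already tractable.

### 1.1. Related Work

Classification calibration (Zhang, 2004; Bartlett et al., 2006) concerns classes rich enough to approach the unrestricted minimum of the surrogate risk. The $\mathcal H$-consistency bounds of Awasthi et al. (2022) cover restricted classes, but contain additive gaps that depend on the distribution. Daniely et al. (2014) and Diakonikolas et al. (2019) study approximation ratios relative to the margin error.

Closest to our question are two papers. Kitagawa et al. (2021) give a sufficient condition on a constrained class for the hinge loss to be consistent, and apply it to monotone classification. Mansour et al. (2023) show that the failure of convex boosters under label noise depends on the model class. Neither computes the ratio of a general linear class or classifies the classes where it is finite. Chornomaz et al. (2024) use topology to bound the dimension of convex reformulations of realizable classification. Our Theorem 5 is also topological, but bounds the agnostic ratio in every dimension.

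Several of our tools come from optimization and matroid theory. The parameter $\kappa$ is an $\ell_1$ version of the circuit imbalance surveyed by Ekbatani et al. (2022), and Proposition 1 uses the duality familiar from that subject. The link between short circuits and small depth goes back to Seymour; see Kardoš et al. (2017) and DeVos et al. (2020), and Briański et al. (2022) for matrices. On finite domains, Theorem 3(a) is essentially their result. We prove it because we need infinite domains and a basis of data points. The discretization in Theorem 3(b), and the consequences for surrogate losses, appear to be new.

## 2. Setting

A *linear class* is a vector space $\mathcal H\ne\{0\}$ of real functions on a set $X$. An *example* is a pair $a=(x,y)\in X\times\{\pm1\}$. All distributions $\mathcal D$ have finite support, so our results concern weighted training samples. A *convex loss* is a convex function $\phi:\mathbb R\to[0,\infty)$, and

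$$R_\phi(h)=\mathbb E\,\phi(yh(x)),\qquad R_{01}(h)=\Pr(yh(x)\le0),\qquad \mathrm{opt}(\mathcal D)=\min_{h\in\mathcal H}R_{01}(h).$$

The error guarantee of Ben-David et al. (2012), without the margin requirement, is

$$\mathbf{EG}^{\mathcal H}(\phi,\nu)=\sup\Big\{R_{01}(\hat h):\ \mathrm{opt}(\mathcal D)\le\nu,\ \hat h\in\arg\min_{\mathcal H}R_\phi\Big\}.$$

The *ratio* of $\phi$ is $\rho(\phi)=\sup_{\nu>0}\mathbf{EG}^{\mathcal H}(\phi,\nu)/\nu$. We say that $h$ *fits* a set of examples if $yh(x)>0$ on all of them.

A *dependency* of a family of vectors $(v_i)$ is a finitely supported $u$ with $\sum_i u_iv_i=0$. A *circuit* is a nonzero dependency of minimal support, and its *size* is the size of that support. Let $e_x$ be the functional $h\mapsto h(x)$, and put $z_a=ye_x$.

A *conflict* is a circuit $c$ of the family $(z_a)$ whose nonzero coefficients are positive. Every circuit of $(e_x)$ gives a conflict, by labeling each point with the sign of its coefficient. The only other conflicts are the pairs $(x,+1),(x,-1)$ with $e_x\ne0$. Writing $c_{\min}$ for the smallest nonzero coefficient, define

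$$k=\sup_{c}|\mathrm{supp}\,c|,\qquad \kappa=\sup_c\frac{\|c\|_1}{c_{\min}},$$

where $c$ ranges over conflicts. Thus $2\le k\le\kappa\le\infty$. We use three standard facts.

- **(F1)** Every dependency $u$ is a sum of circuits whose nonzero coefficients have the same signs as the corresponding coefficients of $u$ (Rockafellar, 1969).
- **(F2)** A finite set of examples can be fit if and only if it contains the support of no conflict. This is Gordan's theorem together with (F1).
- **(F3)** The values $z_a(h)$ can be prescribed freely on all but any one example of a conflict, since those functionals are independent.

## 3. The Error Guarantee of a Linear Class

We first show that the imbalance measures a margin that the class provides automatically.

**Proposition 1.** *The number $\kappa-1$ is the least $B\in[1,\infty]$ such that every finite set of examples that can be fit can also be fit with $1\le yh(x)\le B$.*

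*Proof.* Let $\kappa<\infty$ and let $S$ be a set that can be fit. Suppose the subspace $\{(z_a(h))_{a\in S}:h\in\mathcal H\}$ misses the box $[1,\kappa-1]^S$. Separating them gives a dependency $u$ with $\|u^+\|_1>(\kappa-1)\|u^-\|_1$. By (F1), some circuit $c$ supported in $S$ satisfies the same inequality. Since $S$ can be fit, $c$ has a negative coefficient. Flipping labels turns $c$ into a conflict, so $\|c\|_1\le\kappa\|c^-\|_1$, a contradiction.

Conversely, take a conflict $c$ of size at least two and flip the label of an example $j$ with $c_j=c_{\min}$. The resulting set can be fit, by (F3). Fitting it with values in $[1,B]$ gives $c_jB\ge\|c\|_1-c_j$. $\square$

**Theorem 2.** *For every linear class $\mathcal H$, every convex loss $\phi$ and every $\nu>0$:*

1. $\mathbf{EG}^{\mathcal H}(\phi_{\rm hinge},\nu)\le\kappa\nu$, *where* $\phi_{\rm hinge}(z)=\max(0,1-z)$.
2. $\mathbf{EG}^{\mathcal H}(\phi,\nu)=1$ *if* $\nu>1/\kappa$.
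3. $\mathbf{EG}^{\mathcal H}(\phi,\nu)\ge\min\{1,\kappa\nu\}$ *if $\mathcal H$ has infinite dimension.*

*In particular, $\min_\phi\rho(\phi)=\rho(\phi_{\rm hinge})=\kappa$.*

*Proof.* (1) Assume $\kappa<\infty$. Perturb an optimal predictor so that it is nonzero at every point of the sample with $e_x\ne0$. A small perturbation creates no new errors. By Proposition 1, some $h$ has the same signs and satisfies $1\le|h|\le\kappa-1$ at these points. Hence

$$R_{01}(\hat h)\le R_{\rm hinge}(\hat h)\le R_{\rm hinge}(h)\le\kappa\,\mathrm{opt}(\mathcal D).$$

(2) Take a conflict with $c_{\min}/\|c\|_1<\nu$ and let $\mathcal D=c/\|c\|_1$. By (F3), $\mathrm{opt}(\mathcal D)<\nu$. Every $h$ has $\mathbb E[yh(x)]=0$, so by Jensen's inequality $h=0$ minimizes $R_\phi$.

(3) Take a conflict $c$, a positive $t<\min\{1,\nu\|c\|_1/c_{\min}\}$, and a point $x_0$ with $e_{x_0}$ outside the span of the conflict. Put mass $tc/\|c\|_1$ on the conflict, a small mass $\eta>0$ on $(x_0,-1)$, and the rest on $(x_0,+1)$. Then $\mathrm{opt}(\mathcal D)\le\nu$. The risk at $x_0$ is constant or coercive in $h(x_0)$, so it attains its minimum. A predictor that attains it and vanishes on the conflict minimizes $R_\phi$ and has error at least $t$. $\square$

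**Remark.** The failure in part 2 does not depend on counting ties as errors. Let $\phi$ be calibrated, that is, differentiable at $0$ with $\phi'(0)<0$. Take a conflict of size at least two, with $c_j=c_{\min}$. Choose $\hat h$ with $z_a(\hat h)=-t<0$ for $a\ne j$, so that $z_j(\hat h)>0$. Choose subgradients $-g_a$ of $\phi$ at $z_a(\hat h)$. As $t\to0$, all $g_a$ tend to $-\phi'(0)>0$. For small $t$, $\hat h$ therefore minimizes $R_\phi$ under the weights $p_a\propto c_a/g_a$. It is strictly wrong with probability $1-p_j$, whereas $-\hat h$ errs with probability $p_j\to c_{\min}/\|c\|_1$.

### 3.1. The classes that have a guarantee

A *hierarchical model of depth $D$* consists of a rooted forest $F$ and a feature map $\psi:X\to\mathbb R^F$. Each path down from a root has at most $D$ nodes, and each $\psi(x)$ is supported on one such path. The forest may be infinite. The predictors are the functions $x\mapsto\sum_bw_b\psi_b(x)$ with $w\in\mathbb R^F$. The model is *discrete* if the numbers $\psi_b(x)$ take finitely many values.

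Two classes *agree* if their restrictions to each finite subset of $X$ coincide. They are *equivalent* if they can fit the same finite sets of examples. Our main result is the following.

**Theorem 3.**

*(a) A linear class has $k<\infty$ if and only if it agrees with a hierarchical model of finite depth. The least such depth lies between $\log_2k$ and $k(k-1)/2$.*

*(b) For each $K$ there is a finite $M(K)$ such that every linear class with $\kappa\le K$ is equivalent to a hierarchical model of depth at most $K(K-1)/2$ with at most $M(K)$ feature values. Conversely, every discrete hierarchical model of finite depth has $\kappa<\infty$.*

The proof is in Section 6. With Theorem 2, it says that the linear classes on which some convex loss has $\mathbf{EG}^{\mathcal H}(\phi,\nu)<1$ for some $\nu>0$ are, up to equivalence, exactly the discrete hierarchical models of finite depth.

### 3.2. Bounds for Specific Classes and Losses

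**Example 3.1** (Half-spaces). Affine functions on the unit ball of $\mathbb R^d$ have $k=d+2$. Three collinear points $0,\epsilon,1$ carry a conflict with coefficients $(1-\epsilon,1,\epsilon)$, so $\kappa=\infty$. This recovers Proposition 1 of Ben-David et al. (2012).

**Example 3.2** (Stratified models). Let $h(s,t)=\alpha_s+\langle w,t\rangle$, where $s$ ranges over any set of strata and $t\in\{0,1\}^r$. This model is discrete of depth $r+1$, so $\kappa$ is bounded in terms of $r$ alone.

**Example 3.3** (Sums of decision stumps). Consider attributes with values $0,\dots,m-1$, where $m\ge2$. For $h(i,j)=\alpha_i+\beta_j$, the circuits are the cycles of $K_{m,m}$ with alternating signs, so $\kappa=2m$.

For $h(i,j,l)=\alpha_i+\beta_j+\gamma_l$ we have $\kappa\ge2^m-2$. To see this, take the signs of the predictor with $\alpha_0=\beta_0=\gamma_0=0$ and $\alpha_i=5^i$, $\beta_i=\gamma_i=-2\cdot5^i$ for $i\ge1$. Any $h$ that reproduces its nonzero signs with margin 1 satisfies, for $1\le i\le m-2$,

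$$h(i+1,0,0)=2h(i,0,0)+h(i+1,i,i)-h(i,i,0)-h(i,0,i)\ge2h(i,0,0)+3.$$

Thus $h(m-1,0,0)\ge2^m-3$, and Proposition 1 applies.

Conflicts also determine the ratios of other losses. Let $\kappa'$ be the supremum of $(\|c\|_1-c_i-c_j)/c_i$ over conflicts $c$ and distinct $i,j\in\mathrm{supp}\,c$.

**Proposition 4.** *Let $\phi$ be a differentiable, strictly decreasing convex loss, and put $\sigma=\phi'(-\infty)/\phi'(0)$. Then $\rho(\phi)=\max\{\kappa,\,1+\sigma\kappa'\}$, with the convention $\infty\cdot0=0$.*

*Proof.* Let $\hat h$ minimize $R_\phi$ under weights $p$, and put $g_a=-\phi'(z_a(\hat h))>0$. Stationarity says that $(p_ag_a)$ is a dependency. By (F1), $p$ is a sum of measures $(c_a/g_a)$ with $c$ a conflict. Every predictor errs somewhere on every conflict. It therefore suffices to bound, for one such measure, the mass of the errors of $\hat h$ divided by the smallest mass $c_i/g_i$.

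If $z_i(\hat h)>0$, or if $\hat h$ vanishes on the conflict, every error $a$ has $g_a\ge g_i$, and the quotient is at most $\kappa$. Otherwise $i$ is an error and some $j\ne i$ is not. Every error has $g_i/g_a\le\sigma$, so the quotient is at most $1+\sigma\kappa'$.

For the lower bound, $\rho(\phi)\ge\kappa$ by Theorem 2. Given $c,i,j$, choose $\hat h$ with values $-t$ at $i$, $tc_i/c_j$ at $j$, and $0$ on the rest of the conflict. Take $p_a\propto c_a/g_a$. Then $\hat h$ is a minimizer and $\mathrm{opt}\le p_i$. As $t\to\infty$, $R_{01}(\hat h)/p_i$ tends to $1+\sigma(\|c\|_1-c_i-c_j)/c_i$. $\square$

For two attributes in Example 3.3, the ratios of the hinge, logistic and exponential losses are thus $2m$, $4m-3$ and $\infty$.

### 3.3. General Convex Surrogates

One might try to do better with example-dependent losses, regularizers or extra parameters. To cover these together, define a *convex scheme* for a finite set $X_0\subseteq X$ to consist of:

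- a nonempty compact convex set $\Theta$ of any finite dimension;
- a continuous convex function $\ell_a$ on $\Theta$ for each $a\in X_0\times\{\pm1\}$;
- a link $\theta\mapsto h_\theta\in\mathcal H$ such that $h_\theta(x)$ is continuous in $\theta$ for each $x\in X_0$.

Its guarantee at $\nu$ is the supremum of $R_{01}(h_\theta)$ over distributions on $X_0\times\{\pm1\}$ with $\mathrm{opt}\le\nu$ and over minimizers $\theta$ of $\mathbb E\,\ell_a(\theta)$.

**Theorem 5.** *If $\nu>1/k$, there is a set $X_0$ on which every convex scheme has guarantee 1 at $\nu$. If $k<\infty$, then for every $X_0$ and $\epsilon>0$ some convex scheme has guarantee at most $(k+\epsilon)\nu$ for all $\nu$.*

*Proof.* Take a conflict of size $s\ge1/\nu$. Let $X_0$ be its set of points and $\Delta$ the simplex of distributions on its examples. The correspondence

$$(p,\theta)\mapsto\arg\min_{q\in\Delta}\sum_aq_az_a(h_\theta)\ \times\ \arg\min_{\theta'\in\Theta}\sum_ap_a\ell_a(\theta')$$

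has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(p,\theta)$. There $\theta$ is a minimizer for $p$, and $p$ is supported where $z_a(h_\theta)$ is smallest. On a conflict this smallest value is at most 0, so $R_{01}(h_\theta)=1$. By (F3), $\mathrm{opt}\le\min_ap_a\le1/s$.

For the upper bound we use the covering relaxation for infeasible systems (Parker & Ryan, 1996), with a continuous form of threshold rounding (Hochbaum, 1982). Let $\Theta$ consist of the $\theta\in[0,1]^{X_0\times\{\pm1\}}$ whose coordinates sum to at least 1 on each conflict over $X_0$, and let $\ell_a(\theta)=\theta_a$. Error indicators lie in $\Theta$, so the minimum risk is at most $\mathrm{opt}$.

For each $\theta\in\Theta$, (F2) gives a predictor $h^\theta$ fitting $\{a:\theta_a<1/k\}$. Put $\tau=1/(k+\epsilon)$. Cover $\Theta$ by finitely many open $\ell_\infty$ balls of radius $1/k-\tau$ with centers $\theta^j\in\Theta$, and take a subordinate partition of unity $(\pi_j)$. The link $h_\theta=\sum_j\pi_j(\theta)h^{\theta^j}$ fits every $a$ with $\theta_a\le\tau$. By Markov's inequality, its error at a minimizer is at most $\mathrm{opt}/\tau$. $\square$

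## 4. Classification Calibration and the Imbalance

Calibration corresponds to the smallest possible imbalance. We have $\kappa=2$ exactly when every circuit of $(e_x)$ has the form $e_x=0$ or $e_x=\pm e_{x'}$. The class then agrees with a histogram class, up to fixed signs and a set on which all predictors vanish. This includes the class of all functions. The risk splits over the cells, and calibration applies in each cell. The ratio is 2 rather than 1 only because a zero prediction counts as an error for both labels.

If $\kappa>2$, the Remark gives every calibrated convex loss a minimizer that is strictly wrong with probability above $1/2$, while its negation errs with probability below $1/2$. Histogram classes are therefore the only linear classes on which calibration implies agnostic consistency.

## 5. Including the Cost of Computation

We now compare the surrogate with minimizing the error directly. The input is a sample of $n$ examples, together with a rational matrix whose column space is the restriction of $\mathcal H$ to the sample. Let $L$ be its total bit length.

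**Theorem 6.** *A predictor in $\mathcal H$ with the fewest errors on the sample can be found in time*

*(a) $n^{O(k^3)}\,\mathrm{poly}(L)$, given $k<\infty$;*

*(b) $2^{O(K^2\log K)}\,\mathrm{poly}(L)$, given an integer $K\ge\kappa$.*

Combining this with Theorems 2 and 5 gives the following.

**Corollary 7.** *Fix $\nu_0\in(0,1/2)$. If some convex loss has $\mathbf{EG}^{\mathcal H}(\phi,\nu_0)<1$, then the training error over $\mathcal H$ can be minimized exactly in time $2^{O(\nu_0^{-2}\log(1/\nu_0))}\mathrm{poly}(L)$. If every finite $X_0$ has a convex scheme with guarantee below 1 at $\nu_0$, it can be minimized exactly in time $n^{O(\nu_0^{-3})}\mathrm{poly}(L)$.*

Unless $\mathrm P=\mathrm{NP}$, the dependence on $K$ cannot be polynomial. For two attributes in Example 3.3, each example orders $\alpha_i$ against $-\beta_j$. A sample is thus a bipartite digraph, and it can be fit exactly when it is acyclic. Subdividing arcs reduces minimum feedback arc set to this case, in which $\kappa=2m$.

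The corollary also needs $\mathcal H$ to be a vector space. Given a graph, consider the convex cone of functions on its vertices with $h(u)+h(v)\ge0$ on every edge. It is closed under $h\mapsto\mathrm{sign}(h)$, so the hinge loss has ratio at most 2. But if all labels are $-1$, minimizing the error is the minimum vertex cover problem.

## 6. Proofs of Theorems 3 and 6

**Lemma 6.1.** *Let $(v_i)_{i\in E}$ be a family of vectors whose circuits have size at most $k$, where $k\ge2$. Some subfamily is a basis of its span and can be arranged in a forest of depth at most $k(k-1)/2$, so that each $v_i$ is a combination of the nodes on one path down from a root. For a finite rational family, the forest can be found in polynomial time.*

*Proof.* The *components* of a family are the connected components of the hypergraph formed by the supports of its circuits. By (F1), a dependency restricts to a dependency on each component. The spans of the components are thus independent, and we may treat each component separately. A component with no circuit is a single nonzero vector. For the others we prove the following claim by induction on $s$, and apply it with $s=k$.

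*Let $E$ have one component, and let $\lambda$ be a nonzero linear functional on its dependencies. If every circuit $c$ with $\lambda(c)\ne0$ has size at most $s$, then there is a forest of depth at most $s(s-1)/2$.*

Circuits span the dependencies, so we can choose a circuit $c$ with $\lambda(c)\ne0$. Let $C$ be its support and $V$ the span of its vectors. Arrange all but one element of $C$ in a path. If $C=E$ we are done. This covers $s=1$, since a zero vector is a component by itself.

Otherwise, consider the vectors of $E\setminus C$ modulo $V$, and let $P$ be a component of this family. Each dependency $u$ of $P$ has a residual $r(u)=\sum_{i\in P}u_iv_i\in V$. Some circuit of $E$ meets both $P$ and its complement. Its restriction to $P$ is a dependency modulo $V$, and by minimality its residual is nonzero. Hence some coordinate $f$ on $V$ makes $\lambda_P=f\circ r$ nonzero.

Let $u$ be a circuit of $P$ with $\lambda_P(u)\ne0$. Extend it to a dependency $\tilde u$ of $E$ supported in $\mathrm{supp}\,u\cup C$. All dependencies supported there lie in the span of $\tilde u$ and $c$. So for each $i\in C$, the vector

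$$u^i=\tilde u-(\tilde u_i/c_i)\,c$$

is a circuit of $E$. Since $r(u)\ne0$, it is nonzero at some $j\in C$, and thus it has larger size than $u$. Moreover, $u^j-u^i$ is a nonzero multiple of $c$, so $\lambda$ is nonzero on $u^i$ or on $u^j$. Therefore $u$ has size at most $s-1$.

Apply the induction hypothesis to each $(P,\lambda_P)$, and hang the resulting forests below the path. The depth is at most $(s-1)+(s-1)(s-2)/2=s(s-1)/2$.

In the finite case, the components and the circuit $c$ can be read off the fundamental circuits of any basis. There are at most $|E|$ recursive calls, and all numbers used are ratios of minors of the input. $\square$

*Proof of Theorem 3(a).* Apply Lemma 6.1 to $(e_x)$, and let $\psi(x)$ be the coordinate vector of $e_x$ in the resulting basis. Then $h(x)=\sum_bh(b)\psi_b(x)$, and any finitely many of the values $h(b)$ can be prescribed freely. So $\mathcal H$ agrees with this model.

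Conversely, we show by induction that the circuits of a model of depth $D$ have size at most $2^D$. For $D=0$ all feature vectors are zero. For $D\ge1$, a circuit of size above one involves a single tree. Delete the root coordinate of that tree. The dependencies on the support of the circuit now form a space of dimension at most two, which contains the original circuit. This space is spanned by at most two circuits of a model of depth $D-1$, and their supports cover the original support. $\square$

For part (b), simply rounding the features would destroy their exact dependencies. We instead replace them by limits of configurations that already occur in the class.

Let $Q$ be a compact metric space. A *$Q$-tree* is a rooted tree of finite height whose leaves all lie at the same depth and carry values in $Q$. A *finite subtree* is one spanned by the root and finitely many leaves. Write $S\preceq_\epsilon T$ if there is an injective map from $S$ to $T$ that preserves levels and the parent relation, and changes each leaf value by at most $\epsilon$.

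**Lemma 6.2.** *Let $(T_i)_{i\in I}$ be $Q$-trees of the same height, let $\mathcal U$ be an ultrafilter on $I$, and let $\delta>0$. There is a $Q$-tree $S$ of that height, with finitely many distinct values, such that:*

*(i) $T_i\preceq_\delta S$ for $\mathcal U$-most $i$;*

*(ii) for every finite subtree $S'$ of $S$ and every $\epsilon>0$, $S'\preceq_\epsilon T_i$ for $\mathcal U$-most $i$.*

*Proof.* We use induction on the height. For height zero, take the $\mathcal U$-limit of the values.

Otherwise, let $Y$ be the disjoint union of the sets of children of the roots, and let $T_y$ be the subtree at $y\in Y$. Call $Y'\subseteq Y$ *thin* if, for some finite $N$, $\mathcal U$-most roots have at most $N$ children in $Y'$. Subsets and finite unions of thin sets are thin. Call an ultrafilter $\mathcal V$ on $Y$ *heavy* if it contains no thin set. For each heavy $\mathcal V$, the induction hypothesis gives a tree $S_{\mathcal V}$ and a set $Y_{\mathcal V}\in\mathcal V$ on which $T_y\preceq_\delta S_{\mathcal V}$.

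Finitely many of these sets, possibly none, cover $Y$ up to a thin remainder. If not, their complements and the complements of the thin sets would have the finite intersection property. An ultrafilter $\mathcal V$ containing all these complements would be heavy, and would contain both $Y_{\mathcal V}$ and its complement.

Fix such sets $Y_{\mathcal V_1},\dots,Y_{\mathcal V_r}$. For some finite $N$, $\mathcal U$-most roots have exactly $N$ children in the remainder. List them as $y_1(i),\dots,y_N(i)$. Applying the induction hypothesis to each family $(T_{y_j(i)})_i$ with $\mathcal U$ gives trees $S_1,\dots,S_N$. Let the root of $S$ have as children $S_1,\dots,S_N$ and $|Y|$ copies of each $S_{\mathcal V_l}$. Then $S$ has finitely many values and satisfies (i).

For (ii), the part of $S'$ inside $S_j$ embeds with error $\epsilon$ into $T_{y_j(i)}$ for $\mathcal U$-most $i$. Suppose $S'$ has $N'$ further parts, each inside a copy of some $S_{\mathcal V_l}$. For each such part, the set of $y$ for which it embeds into $T_y$ with error $\epsilon$ belongs to $\mathcal V_l$, so it is not thin. Hence $\mathcal U$-most roots have more than $N+N'$ children in each of these sets, and all parts can be sent to distinct children. $\square$

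*Proof of Theorem 3(b).* In a discrete model of depth $D$, circuits have size at most $2^D$. By Cramer's rule, their coefficients are proportional to signed minors of the feature matrix of order less than $2^D$. These minors take finitely many values, so $\kappa<\infty$.

Now let $\kappa\le K$. Take the model $\psi$ from part (a), of depth $D\le K(K-1)/2$. Its nodes are points of $X$.

**Step 1: nonzero minors are bounded away from zero.** In any basis of points, a nonzero coordinate of a point is either 1 or, up to sign, a ratio of two coefficients of a circuit. Its absolute value therefore lies in $[1/K,K]$.

Consider a nonsingular submatrix of $(\psi_b(x))$ with columns $x_1,\dots,x_r$. Order its rows $b_1,\dots,b_r$ so that all leading minors are nonzero. The $j$th pivot of Gaussian elimination is the $b_j$-coordinate of $x_j$ in the basis obtained by exchanging $b_1,\dots,b_{j-1}$ for $x_1,\dots,x_{j-1}$. So every minor of order $r$ lies in the closed set

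$$Z_r=\{0\}\cup\{t:|t|\ge K^{-r}\}.$$

**Step 2: a discrete model.** For each $x$, choose a path supporting $\psi(x)$ and extend it to exactly $D$ nodes by new nodes with zero features. Attach $x$ as a leaf below it, and add a common root to the forest. Give the leaf $x$ its list of features along the path as its value. This defines a $Q$-tree $T$, where $Q=[-K,K]^D$ has the maximum metric.

Apply Lemma 6.2 to the one-element family $(T)$. Replace each leaf value of $T$ by the value of its image in $S$. This defines a discrete model $\psi'$ of depth $D$ whose features are within $\delta$ of those of $\psi$.

**Step 3: the models are equivalent.** Consider an $r\times r$ submatrix of $\psi'$. If one of its nodes lies on none of the paths of its points, it has a zero row. Otherwise, by (ii), it is a limit of $r\times r$ submatrices of $\psi$, because the embeddings preserve which nodes lie on which paths. In either case its determinant lies in $Z_r$.

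Choose $\delta$ so small that corresponding minors of $\psi$ and $\psi'$ of order at most $2^D$ differ by less than $K^{-2^D}$. They then have the same sign, and vanish together. In both models circuits have size at most $2^D$, so these signs determine the supports and sign patterns of all circuits. The conflicts of the two models thus have the same supports, and the models are equivalent by (F2).

**Step 4: a uniform number of values.** Suppose no $M(K)$ exists. For each integer $M$, choose a class with $\kappa\le K$ for which $M$ values do not suffice at depth $K(K-1)/2$. Form the product of these classes on the disjoint union of their domains. Each conflict lies in one domain, so the product has $\kappa\le K$. Steps 1–3 give it an equivalent discrete model. Restricting that model to the $M$th domain gives a contradiction for large $M$. $\square$

*Proof of Theorem 6.* Apply Lemma 6.1 to the points of the sample. A predictor is described by its weights $w_b=h(b)$, and an example $a=(x,y)$ by the vector $u_a=y\psi(x)$. Examples with $u_a=0$ are always errors. Assign every other example to the deepest node of its support.

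Let $F_b$ be the subtree at $b$, and $A_b$ the set of examples assigned to its nodes. These examples involve only weights in $F_b$ and weights of ancestors of $b$. No other example involves a weight in $F_b$.

We branch along the forest, as is done for integer programs of bounded tree-depth (Koutecký et al., 2018). Given weights $w$ for the ancestors of $b$, we will specify a list $\Lambda(b,w)$ of candidates for $w_b$. The recursion

$$V(b,w)=\min_{w_b\in\Lambda(b,w)}\Big[\#\{\text{errors assigned to }b\}+\sum_{b'\text{ child of }b}V\big(b',(w,w_b)\big)\Big]$$

finds the best predictor with listed weights. For lists of length at most $N$ it takes $O(nN^D)$ evaluations, where $D\le k(k-1)/2$. It remains to give short lists that allow an optimal predictor.

**Case (b).** As in the proof of Theorem 2, some optimal predictor satisfies $1\le|h(x)|\le K-1$ at every sample point with $e_x\ne0$. In particular, $|w_b|\le K-1$. Also $\|\psi(x)\|_1\le K-1$: this is clear for a basis point, and for any other point it follows from the circuit expressing that point in the basis.

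Round each weight to the nearest multiple of $1/K$. This changes each prediction by less than $1/2$, so it changes no sign. The $2K^2+1$ multiples of $1/K$ in $[-K,K]$ are therefore a sufficient list.

**Case (a).** Fix the ancestors' weights. List 0, together with every value of $w_b$ that is determined by a consistent system $\langle u_a,w\rangle=1$, $a\in I$, where $I\subseteq A_b$ and $|I|<k$. The list has at most $(n+1)^k$ entries.

Let $S$ be a largest subsample that can be fit. By scaling, the constraints $\langle u_a,w\rangle\ge1$, $a\in S$, are feasible. We choose listed weights from the roots downward while keeping them feasible. At a node $b$, the values of $w_b$ that are feasible for $S\cap A_b$ form a nonempty closed interval. If it is the whole line, choose 0. Otherwise choose a finite endpoint.

We check that this endpoint is listed. A basic optimal dual solution of the linear program defining it gives a set $I$ of tight constraints. Their vectors, restricted to $F_b$, are independent and combine with positive coefficients to give plus or minus the unit vector at $b$. Hence the equations indexed by $I$ determine the endpoint.

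The vectors $u_a$, $a\in I$, and the unit vectors of the ancestors are jointly independent. The unit vector at $b$ is a combination of them that uses every $a\in I$. Up to sign, all these vectors are feature vectors of points. So either $I$ is a single example at $b$, or the points of $I$ lie in a circuit together with the further point $b$. In both cases $|I|<k$.

Each listed value is an affine function of the ancestors' weights, with coefficients of polynomial bit length. There are at most $n$ levels, so all numbers have polynomial length. The running time is $n^{O(kD)}\mathrm{poly}(L)$. $\square$

## 7. Discussion

The hinge loss has the best ratio among convex losses on each linear class separately, and that ratio is the imbalance $\kappa$. A margin cannot really be avoided: a class has a margin-free guarantee exactly when all its classifiers already have a uniform margin relative to their range. Such classes are, up to equivalence, discrete hierarchical models of bounded depth. General convex surrogates remove the discreteness requirement but not the bound on depth. In both cases the structure that makes the surrogate work also allows the error to be minimized exactly.

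Our results concern finitely supported distributions and do not address estimation error. The proof of Theorem 3(b) uses compactness and gives no explicit bound on $M(K)$. It would be interesting to find one, and to classify convex cones, where Section 5 shows that a surrogate can have a guarantee although exact minimization is NP-hard.
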